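# Acyclic Broadcasting with Few Layers in Arbitrary Directed Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an acyclic overlay, the maximum broadcast rate can be achieved with one queue per neighbor. The best overlay for a given network, however, usually has cycles. We ask how much rate is lost when the users must be arranged in a few layers, each fed only from lower layers. We consider any directed overlay with one source and $n$ receivers, under arbitrary nonnegative linear underlay constraints. A link of the layered overlay may be a tunnel, that is, a path of the original overlay. We prove that $h$ layers always achieve a fraction $1/(2hn^{1/h})$ of the maximum broadcast rate. In the worst case, this is tight up to a constant factor for every $h\le\log_2 n$. In particular, $\lceil\ln n\rceil$ layers lose only a factor $O(\log n)$, whereas breaking cycles by deleting links can lose a factor $n$. The layers are computed by a centralized polynomial-time algorithm, which rests on a new source location theorem for directed graphs. We also show that, with tunnels of at most $t$ hops and any number of layers, the worst-case loss is $n/t$ up to a factor $O(\log n)$.

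## I. Introduction

A live streaming system must deliver one stream to many users, and it relies on the users to replicate the stream. Such a system is easiest to run when the users form a hierarchy. Each user obtains the whole stream from users of lower rank and then serves those of higher rank. Flat hierarchies are preferable, since each user then depends on only a short chain of replication steps.

We study what such a hierarchy costs. Given a network with cycles, how much of its maximum broadcast rate can an acyclic overlay with $h$ layers retain?

By Edmonds' theorem [1], the maximum broadcast rate is achieved by packing spanning trees. The trees may visit the users in conflicting orders. Ho and Viswanathan [2] gave a distributed algorithm for general networks, in which a node keeps a queue for every receiver. Zhang, Chen, Li and Huang [3] showed that one queue per neighbor suffices when the overlay is *acyclic*, wherever the underlay bottlenecks are. Sinha *et al.* [4] treated acyclic wireless networks. The optimality of these per-neighbor schemes is relative to an acyclic topology that is given in advance.

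The cost of imposing such a topology is known in special cases. Beaumont *et al.* [5] showed that acyclic schemes retain $5/7$ of the optimum when the only restrictions are upload capacities and firewalls. For a *single tree*, reducing the depth to $h$ costs a factor $O(hn^{1/h})$. This trade-off appears in virtual path layout [6] and in height reduction for Steiner trees [7].

The construction closest to ours is due to Emdin, Guerraoui and Paramonov [8], who study completion time in *undirected* networks with unit capacities. They repeatedly halve the node set, and join each removed node to the retained ones by many paths of constant congestion. This implicitly gives $O(\log n)$ layers and an $O(\log n)$ loss in such networks. We also build the layers from last to first. Their halving step, however, reverses paths, which is impossible in a directed network.

For directed graphs, Haeupler, Jiang and Saranurak [9] approximate maximum flows within a factor $n^{o(1)}$ by an acyclic graph with several copies of each node. A node's flow may be divided among its copies, so no copy need hold the whole stream.

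These results leave the directed case open. Shortening each tree of a packing separately does not work, because different trees promote different nodes and their union still has cycles. A single assignment of nodes to layers must serve the whole stream. Our contributions are as follows.

1. We prove a source location theorem. If every cut from the source has capacity at least $k$, then demands of total size $D>0$ can be served *simultaneously*, within twice the link capacities, after fewer than $D/k$ nodes are made additional sources (Theorem 1).
2. For every directed overlay in which all non-source nodes are receivers, we construct an $h$-layer overlay of tunnels that loses at most a factor $2hn^{1/h}$ (Theorem 2). A chain loses at least $hn^{1/h}/14$ when $h\le\log_2n$ (Theorem 4). In this range, no directed network is worse than a chain by more than a constant factor.
3. For acyclic overlays with tunnels of at most $t\le n$ hops, we show that the worst-case loss lies between $n/t$ and $O((n/t)\log n)$ (Theorems 3 and 5).

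Table I compares the guarantees.

**Table I.** Fraction of the maximum broadcast rate guaranteed by one acyclic overlay.

| Reference | Network | Capacity constraints | Layers | Fraction |
|---|---|---|---|---|
| [3] | already acyclic | arbitrary | as given | $1$ |
| [5] | full mesh with firewalls | node | up to $n$ | $5/7$ |
| [6] | chain | unit edge | $h\le\log_2n$ | $\Theta(1/(hn^{1/h}))$ |
| [8] (implicit) | undirected | unit edge | $O(\log n)$ | $\Omega(1/\log n)$ |
| This work | any directed | arbitrary | any $h$ | $1/(2hn^{1/h})$ |

## II. Problem Setting and Notations

We use the model of [3], but allow cycles. The overlay is a directed graph $G=(V,E)$ with source $s$ and receivers $R=V\setminus\{s\}$, where $n=|R|\ge2$. We write $in(v)$ and $out(v)$ for the incoming and outgoing neighbors of $v$. A vector $\boldsymbol r\ge0$ of link rates is *feasible* if
$$A\boldsymbol r\le\boldsymbol C,$$
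where $A$ and $\boldsymbol C$ are nonnegative. This covers edge capacities, node capacities and shared physical links.

For $S\subseteq R$, the total rate entering $S$ is
$$\rho_{\boldsymbol r}(S)=\sum_{(u,v)\in E:\ u\notin S,\ v\in S}r_{uv}.$$
The maximum broadcast rate is
$$B=\max_{\boldsymbol r\text{ feasible}}\ \min_{\emptyset\ne S\subseteq R}\rho_{\boldsymbol r}(S),$$
and we assume $0<B<\infty$. A maximizer $\boldsymbol r^*$ can be found by a linear program with one flow per receiver. We fix one and put $\boldsymbol x=\boldsymbol r^*/B$. Our constructions use only the following two facts:
$$\rho_{\boldsymbol x}(S)\ge1\ \text{ for all }\emptyset\ne S\subseteq R,\qquad\text{every }\boldsymbol r\text{ with }0\le\boldsymbol r\le B\boldsymbol x\text{ is feasible}.\tag{1}$$

A *tunnel* is a directed path of $G$ that ends at a receiver. Its interior nodes act as routers: they forward its contents without keeping or copying them. A *tunnel overlay* is a finite family of tunnels with positive rates. Its *load* on a link is the total rate of the tunnels through that link, and it is feasible if its load vector is feasible.

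Relaying is thus fully charged, including the upload capacity of the relays. A tunnel overlay is itself an instance of the model of [3], in which the column of a tunnel is the sum of the columns of $A$ along its path.

## III. Problem Statement

A tunnel overlay is *acyclic* if the nodes can be ordered so that every tunnel ends at a later node than it starts. It has *$h$ layers* if there is a labelling $\ell:V\to\{0,\dots,h\}$, equal to $0$ only at $s$, such that every tunnel ends at a higher label than it starts. Layers may be empty.

The broadcast rate of an acyclic overlay equals the smallest total rate of the links ending at a receiver [3, Theorem 1 and its proof]. The reason is that all links into the earliest node of a set $S\subseteq R$ come from outside $S$. We define two quantities:

- $B_h$ is the largest rate of a feasible tunnel overlay with $h$ layers.
- $B^{(t)}$ is the largest rate of a feasible acyclic tunnel overlay whose tunnels have at most $t$ links.

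Our problem is to determine the worst-case *losses* $B/B_h$ and $B/B^{(t)}$.

The case $t=1$ amounts to deleting links of $G$. By (1), every nonempty $S\subseteq R$ contains a node that receives at least $B/n$ from outside $S$ under $\boldsymbol r^*$. Ordering the nodes greedily therefore gives $B^{(1)}\ge B/n$. Section VI shows that this cannot be improved.

With tunnels, the layers must still be chosen with care. Suppose that $s$ feeds one node $a$, which feeds all other receivers, and that all links have unit capacity. Every receiver not placed above $a$ must then pull its own copy through $(s,a)$. A random order thus loses a factor of order $n$.

## IV. Problem Formulation and Justification

### A. Problem Formulation

Fix a labelling $\ell$. Every node below layer $j$ holds the whole stream, so a receiver in layer $j$ can be served by any of them. All traffic into that layer can therefore be treated as a *single commodity* $\boldsymbol r^j$. For an increasing concave utility $U$, we obtain
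$$\max_{z\ge0,\ \boldsymbol r^1,\dots,\boldsymbol r^h\ge0}\ U(z)$$
subject to
$$\sum_{u\in in(v)}r^j_{uv}-\sum_{w\in out(v)}r^j_{vw}\ \ge\ z\,\mathbf 1_{j=\ell(v)},\qquad v\in R,\ 1\le j\le\ell(v),\tag{2}$$
$$A(\boldsymbol r^1+\dots+\boldsymbol r^h)\le\boldsymbol C.\tag{3}$$

Each receiver has at most $h$ constraints of type (2), and they involve only its own links. The formulation with one flow per receiver has $n$ such constraints at each node.

### B. Formulation Justification

We first check that (2) and (3) describe layered overlays exactly. We then prove the theorem that will supply a good labelling.

**Proposition 1.** *A rate $z$ can be achieved in (2) and (3) if and only if some feasible tunnel overlay with labelling $\ell$ has rate at least $z$. The best rate for $\ell$ is attained with at most $n+|E|$ tunnels.*

*Proof.* Given the overlay, let $\boldsymbol r^j$ be the load of the tunnels ending in layer $j$. These tunnels start below layer $j$, so (2) holds.

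Conversely, decompose $\boldsymbol r^j$ into cycles and into paths from nodes of negative net inflow to nodes of positive net inflow. By (2), the paths start below layer $j$, and they bring at least $z$ to each node of layer $j$. Keep the paths that end in layer $j$.

Finally, fix the load $\boldsymbol r$ of a best overlay. Maximize $z$ over the rates of its tunnels, requiring that each receiver gets at least $z$ and that the load is at most $\boldsymbol r$. Apart from nonnegativity, this linear program has $n+|E|$ constraints. A basic optimal solution has at most that many positive variables. ∎

For demands $d:R\to\mathbb R_{\ge0}$, write $d(S)=\sum_{v\in S}d(v)$. We need the following form of Gale's theorem [10].

**Proposition 2.** *Let $\boldsymbol c\ge0$ be link capacities and let $Z\subseteq R$. Suppose that $d(S)\le\rho_{\boldsymbol c}(S)$ for all $S\subseteq R\setminus Z$. Then there are weighted paths starting in $Z\cup\{s\}$, with load at most $\boldsymbol c$, such that total weight $d(v)$ ends at each $v\in R\setminus Z$. The links they use can be taken to form an acyclic graph.*

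*Proof.* Join a new source to $Z\cup\{s\}$ with infinite capacities. Join each $v\in R\setminus Z$ to a new sink with capacity $d(v)$. A finite cut has a set $S\subseteq R\setminus Z$ on its sink side. Its capacity is $\rho_{\boldsymbol c}(S)+d(R\setminus Z)-d(S)\ge d(R\setminus Z)$. Take a maximum flow, cancel its cycles, and decompose it into paths. ∎

We call the nodes of $Z$ *hubs*, and we want few of them. Given $\boldsymbol c$ and $d$, define the *deficit* of $S\subseteq R$ as
$$g(S)=d(S)-\rho_{\boldsymbol c}(S).$$
Cut functions are submodular, so
$$g(S\cap X)+g(S\cup X)\ge g(S)+g(X).\tag{4}$$

We also need a version of (4) for many sets. Counting links over a family with empty intersection is a device from the Helly-type arguments of Bárász, Becker and Frank [11]. They treat source location when each node's demand is routed separately.

**Lemma 1.** *Let $S_1,\dots,S_m\subseteq R$, with $m\ge2$, have empty intersection. Let $Y_i=\bigcap_{j\ne i}S_j$, and let $W_p$ be the set of nodes lying in at least $p$ of the sets $S_i$. Then*
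$$\sum_{i=1}^m g(S_i)\ \le\ \sum_{p=1}^{m-2}g(W_p)+\sum_{i=1}^m g(Y_i).$$

*Proof.* Let $\mu(v)\le m-1$ be the number of sets $S_i$ containing $v$. The sets $Y_i$ partition the nodes with $\mu(v)=m-1$. Each node $v$ thus lies in exactly $\mu(v)$ sets on either side, and the demand terms agree.

Suppose that a link $(u,v)$ enters $a$ sets on the left and $b$ sets on the right. It suffices to show $a\ge b$. We always have $a\ge\max\{\mu(v)-\mu(u),0\}$. There are three cases.

- If $\mu(v)\le m-2$, then $b=\max\{\mu(v)-\mu(u),0\}$.
- If $\mu(v)=m-1$ and $\mu(u)\le m-2$, the link enters $m-2-\mu(u)$ of the sets $W_p$ and one of the sets $Y_i$. So $b=\mu(v)-\mu(u)$.
- If $\mu(v)=\mu(u)=m-1$, let $v\in Y_i$ and $u\in Y_j$. For $i=j$ we have $b=0$. For $i\ne j$ we have $b=1$, and the link enters $S_j$.

In each case $a\ge b$. ∎

Minimizing the number of hubs is the simultaneous source location problem of Andreev *et al.* [12]. What we need is an absolute bound on that number. We add hubs greedily, as in submodular covering [13], as long as a new hub lowers the largest deficit by more than $k$. The main point is that, when no such hub remains, *every* set avoiding the hubs is overloaded by at most a factor two.

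**Theorem 1.** *Suppose that $\rho_{\boldsymbol c}(S)\ge k>0$ for every nonempty $S\subseteq R$, and that $d(R)>0$. Then there is a set $Z\subseteq R$ with $|Z|<d(R)/k$ such that*
$$d(S)\le2\rho_{\boldsymbol c}(S)\qquad\text{for all }S\subseteq R\setminus Z.$$
*It can be found with $O(n^2)$ minimum cut computations.*

*Proof.* Let
$$M(Z)=\max_{S\subseteq R\setminus Z}g(S).$$
Then $0\le M(Z)\le d(R)$, and $M(Z)$ is given by one minimum cut in the network of Proposition 2. Start with $Z=\emptyset$. While some $v\in R\setminus Z$ satisfies $M(Z\cup\{v\})<M(Z)-k$, add it to $Z$. The process stops with $|Z|<d(R)/k$, after $O(n^2)$ evaluations of $M$. At that point
$$M(Z\cup\{v\})\ge M(Z)-k\qquad\text{for all }v\in R\setminus Z.\tag{5}$$

Suppose that some $S_0\subseteq R\setminus Z$ has $d(S_0)>2\rho_{\boldsymbol c}(S_0)$, or equivalently $2g(S_0)>d(S_0)$. Let $S$ maximize $g$ among the subsets of $S_0$. Then
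$$2g(S)>d(S),\qquad g(X)\le g(S)\ \text{ for all }X\subseteq S.\tag{6}$$
The first inequality says that $g(S)>\rho_{\boldsymbol c}(S)$. Hence $S$ is nonempty and $g(S)>k$.

Call a subset of $S$ *heavy* if its deficit is at least $g(S)-k$. The empty set is not heavy. We claim that each $v\in S$ is missed by some heavy set. By (5), there is $X\subseteq R\setminus(Z\cup\{v\})$ with $g(X)\ge M(Z)-k$. Since $g(S\cup X)\le M(Z)$, inequality (4) gives
$$g(S\cap X)\ge g(S)+g(X)-g(S\cup X)\ge g(S)-k.$$
So $S\cap X$ is heavy and misses $v$.

We can therefore choose an inclusion-minimal family $S_1,\dots,S_m$ of heavy sets with empty intersection, and $m\ge2$. By minimality, all the sets $Y_i$ in Lemma 1 are nonempty, so $\rho_{\boldsymbol c}(Y_i)\ge k$. They are also disjoint subsets of $S$. Thus
$$\sum_{i=1}^mg(Y_i)\le d(S)-mk.$$
By (6), we also have $g(W_p)\le g(S)$ for each $p$. Lemma 1 now yields
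$$m\,(g(S)-k)\ \le\ \sum_{i=1}^m g(S_i)\ \le\ (m-2)\,g(S)+d(S)-mk.$$
This simplifies to $2g(S)\le d(S)$, which contradicts (6). ∎

A hub need not have any demand of its own. This freedom is necessary, as node $a$ in the example of Section III shows. It is available in broadcasting because every node is a receiver, so every hub is itself well connected to the source.

## V. Algorithm Design

We now apply Theorem 1 repeatedly. The hubs chosen in one round become the demands of the next.

### A. Layering Algorithm

Let $q=n^{1/h}$. The algorithm has three steps.

- **Hub Selection:** Set $T_h=R$. For $j=h,\dots,1$, apply Theorem 1 with $\boldsymbol c=q\boldsymbol x$, $k=q$, and unit demands on $T_j$. Call the resulting hub set $T_{j-1}$. If $T_j$ is empty, let $T_{j-1}$ be empty.
- **Labelling:** Set $\ell(s)=0$ and $\ell(v)=\min\{j:v\in T_j\}$ for $v\in R$. The sets $T_j$ need not be nested.
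- **Routing:** For each $j$, use Proposition 2 with capacities $2q\boldsymbol x$ to send one unit to every node of layer $j$ from $T_{j-1}\cup\{s\}$. Let $\mathcal P_j$ be the resulting weighted paths. Use them as tunnels, with their weights multiplied by $B/(2hq)$.

The hub sets shrink by a factor $q$ in each round. After $h$ rounds the source alone is enough.

**Theorem 2.** *For every overlay $G$, all nonnegative $A$ and $\boldsymbol C$, and every integer $h\ge1$,*
$$B_h\ \ge\ \frac{B}{2h\,n^{1/h}}.$$
*In particular, $\lceil\ln n\rceil$ layers achieve at least $B/(2e\lceil\ln n\rceil)$. Given $\boldsymbol x$, the layering algorithm finds such an overlay with $O(hn^2)$ maximum flow computations.*

*Proof.* By (1), the hypothesis of Theorem 1 holds in every round. We have $|T_h|=q^h$, and induction gives $|T_j|<q^j$ for all $j<h$. Hence $T_0=\emptyset$, and every receiver has a label in $\{1,\dots,h\}$.

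Layer $j$ is contained in $T_j\setminus T_{j-1}$. By Theorem 1, every $S\subseteq R\setminus T_{j-1}$ contains at most $2q\rho_{\boldsymbol x}(S)$ of its nodes. So Proposition 2 applies in the routing step. The nodes of $T_{j-1}\cup\{s\}$ have labels below $j$, so the overlay has $h$ layers.

Before scaling, each receiver gets rate $1$ and the total load is at most $2hq\boldsymbol x$. After scaling, each receiver gets $B/(2hq)$ and the load is at most $B\boldsymbol x$, which is feasible by (1). For $h=\lceil\ln n\rceil$ we have $q\le e$. ∎

The construction has the following consequences.

- **Number of queues.** By Proposition 1, the rate in Theorem 2 is attained by an acyclic overlay with at most $n+|E|$ links. The algorithm of [3] keeps one queue per link, so on this overlay it keeps at most $n+|E|$ queues in total.
- **Locality.** Once the labels are known, relaxing (2) introduces at most $h$ multipliers per node of the original overlay. The labels themselves are computed centrally and depend on the capacities.
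- **Integrality.** Suppose that every receiver of a directed multigraph has $k$ link-disjoint paths from $s$. Then there are $h$ layers in which every receiver gets $k$ paths from lower layers, with no link on more than $2h\lceil n^{1/h}\rceil$ paths. To see this, take $x_{uv}=1/k$ on every link and $q=\lceil n^{1/h}\rceil$. In the routing step, multiply demands and capacities by $k$ and use integral flows.

### B. Shortening the Tunnels

The paths in $\mathcal P_j$ may be long. We can shorten them if we allow more layers. We follow the flow downstream, and serve a node as soon as enough flow reaches it within $t$ hops of a served node. A counting argument shows that little flow can travel more than $t$ hops without meeting a served node.

**Theorem 3.** *For every overlay $G$, all nonnegative $A$ and $\boldsymbol C$, and every integer $1\le t\le n$,*
$$B^{(t)}\ \ge\ \frac{t}{n+t}\cdot\frac{B}{2e\lceil\ln n\rceil}.$$

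*Proof.* Take the unscaled families $\mathcal P_1,\dots,\mathcal P_h$ for $h=\lceil\ln n\rceil$. Each has load at most $2e\boldsymbol x$. Put $\delta=t/(n+t)$.

We grow a set $D$ of served nodes, starting from $\{s\}$, in stages $j=1,\dots,h$. We show by induction that $D$ contains all layers below $j$ when stage $j$ begins. Every path of $\mathcal P_j$ then starts in $D$.

In stage $j$, scan the nodes in a topological order of the links used by $\mathcal P_j$. Suppose that $w\notin D$ is scanned. For each $P\in\mathcal P_j$ containing $w$, let $P[w]$ be the segment of $P$ from the last node of $D$ before $w$ up to $w$. Let $\varphi(w)$ be the total weight of the paths for which $P[w]$ has at most $t$ links. If $\varphi(w)\ge\delta$, add $w$ to $D$. In that case, make these short segments tunnels, with their weights divided by $\varphi(w)$.

Every node added to $D$ receives rate $1$ from nodes that joined $D$ earlier, so the overlay is acyclic. All nodes before $w$ on a path are scanned before $w$, so $P[w]$ does not change later in the stage. The tunnels cut from one path therefore join consecutive nodes of $D$ on that path, and they share no link. Hence the load created in one stage is at most $2e\boldsymbol x/\delta$.

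Suppose that a node $w$ of layer $j$ is outside $D$ when the stage ends. The paths ending at $w$ have total weight $1$, and $\varphi(w)<\delta$. So paths of total weight more than $1-\delta$ have more than $t$ links in $P[w]$. On each of them, the first $t$ nodes after the start of $P[w]$ lie outside $D$, and the path counts toward $\varphi$ at each of these nodes. Thus
$$t(1-\delta)<\sum_{v\notin D}\varphi(v)<n\delta.$$
This is impossible, since $t(1-\delta)=n\delta$. The induction is complete.

After the last stage, all receivers are served and the load is at most $2eh\boldsymbol x/\delta$. Multiply all rates by $B\delta/(2eh)$ and apply (1). ∎

## VI. Worst-Case Evaluation

We now compare our guarantees with upper bounds on the rate in two networks.

### A. Settings

Both networks are edge-capacitated.

In Setting I, the overlay is the chain $s=0\to1\to\dots\to n$ with unit capacities. Clearly $B=1$.

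In Setting II, the $n\ge3$ receivers form a directed ring with unit capacities, and $s$ has a link of capacity $1/n$ to each receiver. Every nonempty proper subset of $R$ is entered by a ring link, and $R$ itself is entered by capacity $1$. So $B=1$ here as well.

### B. Evaluation of the Guarantees

On the chain, a receiver can do no better than to use the nearest preceding node of a lower layer. This leads to the binomial count known from virtual path layout [6]. We include its proof in our notation.

**Theorem 4.** *In Setting I, $B/B_h\ge h\,(n^{1/h}/e-1)$ for every $h\ge1$. Moreover, $B/B_h\ge hn^{1/h}/14$ when $h\le\log_2n$.*

*Proof.* Take a feasible $h$-layer overlay of rate $z$. For a receiver $v$, let $p(v)$ be the last node before $v$ with a smaller label. Every tunnel into $v$ covers the interval $[p(v),v]$. Let $L$ be the largest number of these intervals that cover one link. Then $zL\le1$.

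We claim that
$$n+1\le\binom{h+L}{h}.\tag{7}$$
We prove this by induction on $n$, for any chain whose first node has a smaller label than all the others, whose other nodes use at most $h$ labels, and whose links are each covered at most $L$ times.

The case $n=0$ is trivial. Otherwise $h,L\ge1$. Let $v$ be the last receiver having the smallest label among the receivers. Then $p(v)=0$, so the nodes $0,\dots,v-1$ form such a chain with parameters $(h,L-1)$. The nodes $v,\dots,n$ form one with parameters $(h-1,L)$. Pascal's rule gives (7).

Let $q=n^{1/h}$. By (7), $(h+L)^h\ge h!\,n\ge(hq/e)^h$. This proves the first bound.

The binomial theorem gives $\binom{h+L}{h}4^hq^L\le(4+q)^{h+L}$. Combining this with (7), we get for $q\ge2$ that
$$e^{4L/q}\ \ge\ \Big(1+\frac4q\Big)^L\ \ge\ \Big(\frac{4q}{4+q}\Big)^h\ \ge\ \Big(\frac43\Big)^h.$$
Hence $L\ge\frac14hq\ln\frac43\ge hq/14$. ∎

On the ring, the difficulty is to serve the first receiver.

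**Theorem 5.** *In Setting II, $B^{(t)}\le t/n$ for $1\le t\le n$. Moreover, every feasible acyclic tunnel overlay has rate at most $1/2+1/n$.*

*Proof.* Take a feasible acyclic overlay of rate $z$, and let $v$ be its earliest receiver. All tunnels into $v$ start at $s$. If they have at most $t$ links, their first links lead to $v$ or to one of the $t-1$ nodes before it on the ring. Hence $z\le t/n$.

Now let $u$ be the ring predecessor of $v$. Every tunnel into $v$ enters the set $\{u,v\}$, because it starts at $s$. Every tunnel into $u$ enters this set on its last link. The capacity entering the set is $1+2/n$, so $2z\le1+2/n$. ∎

We draw three conclusions. First, the worst-case loss with $h\le\log_2n$ layers is $\Theta(hn^{1/h})$. For $h=o(\log n)$, the upper and lower bounds differ by a factor at most $2e+o(1)$. Second, the worst-case loss with tunnels of at most $t$ hops lies between $n/t$ and $4e\lceil\ln n\rceil\,n/t$. Long tunnels are therefore necessary for a logarithmic guarantee on all networks. Third, acyclicity has a cost even when layers and tunnel lengths are unrestricted. In that case we know only that the worst-case loss lies between $2-o(1)$ and $2e\lceil\ln n\rceil$. Whether it is bounded by a constant on all directed overlays remains open.

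## References

[1] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, R. Rustin, Ed., 1973.

[2] T. Ho and H. Viswanathan, "Dynamic algorithms for multicast with intra-session network coding," *IEEE Trans. Inf. Theory*, 2009.

[3] S. Zhang, M. Chen, Z. Li, and L. Huang, "Optimal distributed broadcasting with per-neighbor queues in acyclic overlay networks with arbitrary underlay capacity constraints," in *Proc. IEEE ISIT*, 2013. arXiv:1301.5107.

[4] A. Sinha, G. Paschos, C.-P. Li, and E. Modiano, "Throughput-optimal broadcast on directed acyclic graphs," arXiv:1411.6172.

[5] O. Beaumont, N. Bonichon, L. Eyraud-Dubois, P. Uznański, and S. K. Agrawal, "Broadcasting on large scale heterogeneous platforms under the bounded multi-port model," *IEEE Trans. Parallel Distrib. Syst.*, 2014.

[6] O. Gerstel, A. Wool, and S. Zaks, "Optimal layouts on a chain ATM network," *Discrete Appl. Math.*, 1998.

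[7] C. S. Helvig, G. Robins, and A. Zelikovsky, "An improved approximation scheme for the group Steiner problem," *Networks*, 2001.

[8] G. Emdin, R. Guerraoui, and A. Paramonov, "On the completion time of broadcast," arXiv:2611.37489.

[9] B. Haeupler, Y. Jiang, and T. Saranurak, "DAG projections: Reducing distance and flow problems to DAGs," arXiv:2604.04752.

[10] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, 1957.

[11] M. Bárász, J. Becker, and A. Frank, "An algorithm for source location in directed graphs," *Oper. Res. Lett.*, vol. 33, no. 3, pp. 221–230, 2005.

[12] K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson, "Simultaneous source location," *ACM Trans. Algorithms*, 2009.

[13] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.
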